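\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}

\begin{document}
\begin{center}
{\Large \bf A short proof of stability in a many-to-one job market\\[1mm]
with bounded integer salaries}\\[6mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a finite job market in which each firm has a positive quota,
each worker takes at most one job, and salaries are integers between
given bounds. A theorem of Y.~Ali and B.~Ali states that such a market
has a pairwise stable outcome when the valuations are strictly
increasing in money. We give a short constructive proof. It uses a
known rule, by which a firm with a vacancy makes the best hire open to
it. Termination and stability both follow from one observation: an
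offer that is open now has been open from the start. The proof allows
ties and does not need the valuations to be increasing.
\end{abstract}
\begin{center}
\textbf{Keywords:} Stable matching, many-to-one matching, discrete
salaries, vacancy chains
\end{center}

\section{Introduction}
A two-sided matching problem asks how the members of two disjoint
groups should be joined in partnerships. The partnerships are stable
when each is acceptable to both of its members and no two agents would
gain by forming a new one. Gale and Shapley \cite{GS} proved that
stable matchings exist in markets without money. Shapley and Shubik
\cite{SS} did so for markets with transferable utility. Crawford and
Knoer \cite{CK} and Kelso and Crawford \cite{KC} carried the deferred
acceptance procedure of \cite{GS} over to job markets with salaries.
Fleiner \cite{Fl} and Hatfield and Milgrom \cite{HM} later treated
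general contracts through Tarski's fixed point theorem.

The model considered here descends from the one-to-one market of Ali
and Farooq \cite{AF}, which has integer payments and linear
valuations. Ali and Javaid \cite{AJ} allowed arbitrary strictly
increasing valuations, and Ali and Ali \cite{AA} added quotas for the
firms. The main theorem of \cite{AA} (Theorems 6.5 and 6.6 there) is
that a pairwise stable outcome exists and can be found in finitely
many steps. Each iteration of their algorithm solves a constrained
optimal matching problem, and then lowers salaries by inverting
valuations and rounding. Four lemmas support its analysis.

The shortest earlier methods we know for results of this kind are the
following two. The first is deferred acceptance with salaries; Lahiri
\cite{La} gives a one-to-one version that allows ties. It keeps a
record of past proposals alongside the matching, and derives stability
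from the history of rejections. To reach the stability notion of
\cite{AA}, which also constrains pairs that are already matched, one
must adapt the procedure or split each firm into single posts (see
Section~\ref{sec-ps}). The second method is due to Sotomayor
\cite{So}, for marriages. She introduces an auxiliary class of
matchings, proves that satisfying a suitable blocking pair does not
lead out of the class, and takes an extremal member. For markets with
quotas the corresponding class consists of the envy-free matchings of
Wu and Roth \cite{WR}. Bonifacio, Gui\~naz\'u, Juarez, Neme and Oviedo
\cite{BGJNO} develop this method for many-to-many markets with
contracts and strict preferences. Theirs is the work closest to ours.

Our algorithm is not new in substance. It is a vacancy chain process
in the sense of Blum, Roth and Rothblum \cite{BRR}, and a version of
the process in \cite{BGJNO} with one hire at a time. It can also be
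viewed as deferred acceptance with the unsuccessful proposals skipped;
see \cite{AR,AGMRV} for such dynamics in the marriage model. The fact
that the side receiving offers only gains goes back to \cite{GS}.

What we contribute is a shorter verification. We follow the set of
offers that would improve a worker's position and have positive value
to the firm. This set can only shrink, so an offer left in it at the
end was available to its firm at every hire. That gives stability
directly, for matched and unmatched pairs alike. In comparison with
the first method, there is no record of proposals, no rejection step
and no splitting of firms. In comparison with the second, there is no
auxiliary class and no proof that a class is preserved. Both methods
are already short, so the saving over them is much smaller than the
saving over \cite{AA}. No earlier result is used in the proof.

Sections~\ref{sec-model}--\ref{sec-outcome} recall the definitions of
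\cite{AA}. Section~\ref{sec-alg} states the algorithm and
Section~\ref{sec-main} contains the proof. We close with an open
problem and some remarks.

\section{The Mathematical Model}\label{sec-model}
Let $W$ and $F$ be disjoint finite sets of workers and firms, and put
$E=W\times F$. Firm $j$ has a \textit{quota} $\mu(j)$, which is a
positive integer. Two vectors $a,b\in\ZZ^E$ with $a\leq b$ bound the
salaries, and a \textit{salary vector} $p\in\ZZ^E$ is
\textit{feasible} when $a\leq p\leq b$.

Each pair $(i,j)\in E$ has two \textit{valuations}
$f_{ij},f_{ji}:\ZZ\to\RR$. Employment of $i$ by $j$ at salary $z$ is
worth $f_{ij}(z)$ to the worker and $f_{ji}(-z)$ to the firm. In
\cite{AA} these functions are strictly increasing. Here they may be
arbitrary.

\section{The Firm-Worker Preferences}
An \textit{offer} of firm $j$ to worker $i$ is a triple $(i,j,\theta)$
with $\theta\in\ZZ$ and $a_{ij}\leq\theta\leq b_{ij}$. The total
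number of offers is
\[
N=\sum_{(i,j)\in E}(b_{ij}-a_{ij}+1).
\]
Workers rank offers by $f_{ij}(\theta)$ and firms rank them by
$f_{ji}(-\theta)$. Ties may occur on both sides. An offer is
\textit{acceptable} to an agent who gives it a nonnegative value.

\section{Outcome and Pairwise Stability}\label{sec-outcome}
A \textit{job allocation} $X$ assigns to the firms pairwise disjoint
sets $S_j\subseteq W$ with $|S_j|\leq\mu(j)$. We write $(i,j)\in X$
for $i\in S_j$, and say that $j$ has a \textit{vacancy} if
$|S_j|<\mu(j)$. A job allocation and a feasible salary vector
determine an \textit{outcome} $(X;p,q,r)$, where for $i\in W$ and
$j\in F$
\begin{align}
q_i&=\begin{cases}
f_{ij}(p_{ij}) & \text{if } i\in S_j,\\
0 & \text{if $i$ is unemployed},
\end{cases}\label{q}\\
r_j&=\begin{cases}
\min\{f_{jk}(-p_{kj})\mid k\in S_j\} & \text{if } |S_j|=\mu(j),\\
0 & \text{if $j$ has a vacancy}.
\end{cases}\label{r}
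\end{align}

\subsection{Pairwise Stability}\label{sec-ps}
As in \cite{AA}, an outcome is \textit{pairwise stable} when two
conditions hold.
\begin{description}
\item[(ps1)] Every $(i,j)\in X$ has $f_{ij}(p_{ij})\geq0$ and
$f_{ji}(-p_{ij})\geq0$.
\item[(ps2)] Every offer $(i,j,\theta)$ has $f_{ij}(\theta)\leq q_i$
or $f_{ji}(-\theta)\leq r_j$.
\end{description}

Condition (ps2) includes the offers of a firm to its own workers, and
it asks for more than the absence of mutually profitable deviations.
For example, take one worker and one firm of quota $2$, with salaries
$0$ and $1$ and valuations $f_{ij}(z)=1+z$, $f_{ji}(-z)=2-z$.
Employment at salary $0$ is acceptable to both and is the firm's best
outcome. Yet $r_j=0$, so (ps2) fails at $\theta=1$. We prove (ps2) in
full.

\section{Existence of a Stable Outcome}\label{sec-alg}
Call an offer $(i,j,\theta)$ \textit{open} at a given outcome if
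\begin{equation}\label{open}
f_{ij}(\theta)>q_i\quad\text{and}\quad f_{ji}(-\theta)>0.
\end{equation}
The firm's value is compared with $0$ rather than with $r_j$, so
openness depends on the outcome only through $q$. Throughout the
algorithm, $q$ and $r$ are given by \eqref{q} and \eqref{r}.

\subsection*{Hiring Algorithm}
\begin{description}
\item STEP[0]: Put $p=a$ and $S_j=\emptyset$ for every firm $j$.
\item STEP[1]: Stop if no firm has both a vacancy and an open offer.
Otherwise take any such firm $j$, and among its open offers choose any
$(i,j,\theta)$ for which $f_{ji}(-\theta)$ is largest.
\item STEP[2]: \textit{Sign} this offer: remove $i$ from her present
firm, if she has one (it may be $j$ itself), add her to $S_j$, and put
$p_{ij}=\theta$. Return to STEP[1].
\end{description}
The hiring firm has a vacancy, the worker gives up her old job, and
$\theta$ lies within its bounds. Hence each iteration again produces
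an outcome.

\section{The Main Results}\label{sec-main}
The following statements concern the market of
Section~\ref{sec-model}. They hold however the choices in STEP[1] are
made.

\begin{lemma}\label{shrink}
In each iteration the signed offer ceases to be open, and no offer
becomes open.
\end{lemma}

\begin{proof}
Signing the open offer $(i,j,\theta)$ raises $q_i$ to $f_{ij}(\theta)$
and changes no other entry of $q$. Both claims follow from
\eqref{open}.
\end{proof}

\begin{theorem}\label{stable}
An outcome at which the algorithm stops is pairwise stable.
\end{theorem}

\begin{proof}
Let $(X;p,q,r)$ be this outcome. If $k\in S_j$, then $(k,j,p_{kj})$ is
the last offer that $k$ signed. By Lemma~\ref{shrink} it was already
open at STEP[0], when every worker had payoff $0$. Both of its values
are therefore positive. This gives (ps1), and also $r\geq0$.

Suppose that an offer $(i,j,\theta)$ has $f_{ij}(\theta)>q_i$ and
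$f_{ji}(-\theta)>r_j$. Since $r_j\geq0$, it is open. As the algorithm
has stopped, $j$ has no vacancy, so $r_j=f_{jk}(-p_{kj})$ for some
$k\in S_j$. By Lemma~\ref{shrink}, the offer $(i,j,\theta)$ was also
open when $j$ chose $(k,j,p_{kj})$ in STEP[1]. Hence
\[
f_{ji}(-\theta)\leq f_{jk}(-p_{kj})=r_j,
\]
a contradiction. This gives (ps2).
\end{proof}

\begin{theorem}\label{main}
The algorithm stops after signing at most $N$ offers. Consequently,
every finite many-to-one job market with positive quotas, bounded
integer salaries and real valuations has a pairwise stable outcome.
\end{theorem}

\begin{proof}
By Lemma~\ref{shrink}, no offer is signed twice. Now apply
Theorem~\ref{stable}.
\end{proof}

\section{Open Problem}
\begin{itemize}
\item Ali and Ali \cite{AA} ask for a polynomial time algorithm. We do
not settle this question when the salary bounds are written in binary.
Indeed, our bound $N$ can be attained. Take one worker and one firm of
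quota $2$, with strictly increasing valuations that are positive on
every offer. The algorithm then signs each salary from $a_{ij}$ to
$b_{ij}$ in turn.
\end{itemize}

\section{Concluding Remarks}
We end with three comments on the scope of the result.
\begin{enumerate}
\item For strictly increasing valuations, Theorem~\ref{main} is the
existence theorem of \cite{AA}, with the same notion of stability and
again with a finite construction. Our algorithm replaces theirs, which
we have not analysed.

\item The proof uses only the finiteness of the set of offers. It
applies unchanged if each pair has any nonempty finite set of
permitted salaries and STEP[0] starts from any feasible $p$.

\item A concluding remark of \cite{AA} describes the outcome found
there as worker-optimal. We make no such claim. In the usual sense, of
a stable outcome that every worker likes at least as well as any other
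stable outcome, none need exist in this model. Take one firm of quota
$1$ and two workers, with $a=b=0$ and all valuations equal to
$z\mapsto1+z$. There are exactly two stable outcomes, with $q=(1,0)$
and $q=(0,1)$, and neither is best for both workers.
\end{enumerate}

\end{document}
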